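# Lipschitz stability of optimal stochastic controls without second order sufficient conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns stochastic control problems with bounded controls, random drift and costs, a smooth deterministic volatility that is not controlled, and a Hamiltonian that grows quadratically around its minimizer. Neither convexity in the state, nor ellipticity, nor a short horizon is assumed. We prove that the optimal control is a Lipschitz function of the data, in the $L^1$ norm with respect to time, chance and the initial state, and that it has locally bounded variation in the initial state. For almost every initial state, the cost has global quadratic growth in probability. For $C^2$ data and polyhedral control constraints with a stable active set, the second variation is moreover coercive in $L^1$. Under finitely many expectation constraints, and for an initial law with bounded, compactly supported density, linear independence of the active constraints is enough for a Lipschitz estimate.

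**Key words.** Stochastic control, second order optimality conditions, sensitivity analysis, quadratic growth.

## 1. Introduction

We consider stochastic control problems with random coefficients in which the control acts on the drift only. For this class, Bonnans [2] obtained second order necessary conditions in Pontryagin form: the curvature of the Lagrangian is nonnegative on strict critical directions. Related necessary conditions are given in [5, 14].

A principal use of second order analysis is stability. When the curvature is not just nonnegative but coercive, one deduces quadratic growth of the cost and, under a qualification condition, Lipschitz dependence of the solution on the data [3, 4, 13]. Coercivity is an assumption on the unknown solution. In the stochastic case, coercivity in $L^2$ can fail for every initial state, even in very simple problems (example 3.5).

Stability for stochastic problems has been studied under convexity, see [1], and for Markovian problems with nondegenerate noise, where the optimality system is well posed [12]. Much less is known when both are absent. Cardaliaguet and Souganidis [9] proved existence and uniqueness of optimal trajectories for additive noise and Hamiltonians of the form $\frac12a(t,y)|p|^2+b(t,y)\cdot p$. For degenerate state dependent noise, [8] analyzes the value function rather than the trajectories. In deterministic control, second order regularity of the value function propagates along optimal arcs [6, 7]. That theory uses the fact that an arc is determined by its initial state and costate, which is no longer true with noise.

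Our aim is to show that, for the class of [2], a *pointwise* growth condition on the Hamiltonian can replace the second order sufficient condition. The main result, theorem 3.2, holds for a smooth deterministic volatility, which may be degenerate or zero. It states that the optimal controls $\bar u^x,\bar u'^x$ of two problems with initial state $x$ satisfy
$$\int_{\mathcal B}\mathbb E\int_0^T|\bar u^x(t)-\bar u'^x(t)|\,dt\,dx\le C\operatorname{dist}(P,P')$$
for every unit ball $\mathcal B$. The constant depends only on a priori bounds. The estimate holds across the discontinuities of $x\mapsto\bar u^x$, and is false in $L^\beta$ for every $\beta>1$. It may be compared with Kružkov's $L^1$ estimate [16], which applies to the gradient of the value function of a deterministic problem with one state variable. We also strengthen the necessary condition of [2], in the absence of final constraints, to an $L^1$ coercivity estimate, and we treat the stability of problems with expectation constraints.

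The proof rests on one observation. Measure a linearized optimal trajectory with a metric that is essentially Peng's second order adjoint [22] minus the Hessian of the value function. Then its squared length, divided by the volume expansion of the optimal flow, is a supermartingale. The volume expansion is integrable in the initial state by the change of variables formula. Lower bounds on this expansion are a classical source of $L^1$ estimates for value functions [9, 19]. Here it controls the trajectories themselves.

Section 2 gives the setting and section 3 the results. Quadratic growth is proved in section 4. Section 5 contains the key estimates for a regularized problem, and section 6 completes the proofs. The appendix collects the SDE estimates.

## 2. Setting

**2.1. Notation.** Let $W$ be a Brownian motion in $\mathbb R^d$ with its augmented filtration $(\mathcal F_t)$, and let $\mathbb E_t$ be the conditional expectation. Processes are progressively measurable, and we set $\|u\|_\beta:=(\mathbb E\int_0^T|u|^\beta dt)^{1/\beta}$. For a symmetric matrix $M$ we write $M(a,b):=a\cdot Mb$. The argument $\omega$ is omitted, and "mart." stands for the differential of a martingale.

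**2.2. Stochastic control problem.** Fix $L\ge1$. Let $U(t,\omega)$ be a progressively measurable multimapping with nonempty closed values in $\{u\in\mathbb R^m:|u|\le L\}$. A *control* is a process with $u(t)\in U(t)$ a.e. The state $y=y[x,u]\in\mathbb R^n$ solves
$$dy=f(t,u,y)\,dt+\sum_{i=1}^d\sigma^i(t,y)\,dW_i,\qquad y(0)=x.$$
The problem is
$$V(x):=\inf_uJ(x,u),\qquad J(x,u):=\mathbb E\Big(\int_0^T\ell(t,u,y)\,dt+\varphi(y(T))\Big).\tag{$P$}$$
Set $H(t,u,y,p):=\ell(t,u,y)+p\cdot f(t,u,y)$. The first two hypotheses below are always in force.

**(H1)** The random functions $f,\sigma,\ell$ are progressively measurable and $\varphi$ is $\mathcal F_T$ measurable. For $|u|\le L$, they are $C^1$ in $(u,y)$, they and their derivatives are bounded by $L$, and their derivatives are $L$-Lipschitz.

**(H2)** For each $R>0$ there is $c_R>0$ such that, for a.e. $(t,\omega)$, all $y$ and all $|p|\le R$, some $\hat u=\hat u(t,y,p)\in U(t)$ satisfies
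$$H(t,u,y,p)\ge H(t,\hat u,y,p)+c_R|u-\hat u|^2\quad\text{for all }u\in U(t).$$

**(H3)** The function $\sigma$ is deterministic and $C^\infty$ in $(t,y)$ with bounded derivatives, and $\|\sigma\|_{C^4}\le L$.

Hypothesis (H2) holds, for instance, if $U$ is convex, $f$ is affine in $u$, and $\ell$ is uniformly strongly convex in $u$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $T,n,m,d,L$ and the $c_R$.

For two problems with the same $U$, we set
$$\operatorname{dist}(P,P'):=\|f-f'\|_\infty+\operatorname{Lip}(f-f')+\operatorname{Lip}(\ell-\ell')+\operatorname{Lip}(\varphi-\varphi')+\|\sigma-\sigma'\|_{C^4}.$$
Here $\operatorname{Lip}$ is the essential supremum over $(t,\omega)$ of the Lipschitz constant in $(u,y)$.

**2.3. Costate and minimized Hamiltonian.** The costate of a trajectory $(u,y)$ is the square integrable solution of
$$dp=-\Big(H_y(t,u,y,p)+\sum_i(\sigma^i_y)^\top q^i\Big)dt+\sum_iq^idW_i,\qquad p(T)=\varphi_y(y(T)).\tag{2.1}$$
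Itô's formula for $e^{Ct}|p|^2$ gives
$$|p(t)|\le p_0,\qquad \mathbb E_t\int_t^T|q|^2\le C,\tag{2.2}$$
where $p_0$ depends only on $T,n,d,L$. The only property of $H_y$ used here is $|H_y|\le L(2+|p|)$.

Set $h(t,y,p):=\min_{u\in U(t)}H(t,u,y,p)$. This function is concave in $p$. By Danskin's theorem, $h_p=f(t,\hat u,y)$ and $h_y=H_y(t,\hat u,y,p)$.

**Lemma 2.1.** *For $|p|\le p_0+1$, the functions $\hat u,h_y,h_p$ are $C$-Lipschitz in $(y,p)$. For two problems, these functions differ there by at most $C\operatorname{dist}(P,P')$.*

*Proof.* Let $u_1,u_2$ minimize two functions $H_1,H_2$ over $U(t)$, both with growth constant $c$. Adding the growth inequalities gives
$$2c|u_1-u_2|^2\le(H_1-H_2)(u_2)-(H_1-H_2)(u_1).$$
So $2c|u_1-u_2|$ is at most the Lipschitz constant of $H_1-H_2$ in $u$. This proves the assertions on $\hat u$, and the others follow from the formulas for $h_y,h_p$. □

## 3. Main results

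**3.1. Quadratic growth.** With $(e_i)$ the canonical basis, call $x$ *regular* if
$$\kappa(x):=\sup_{0<r\le1}\max_i\ r^{-2}\big(2V(x)-V(x+re_i)-V(x-re_i)\big)_+<\infty.$$

**Theorem 3.1.** *Assume (H1)-(H2). Almost every $x$ is regular. For regular $x$, problem $(P)$ has a unique optimal control $\bar u^x$. Moreover, for each $\eta>0$ there is $\Lambda$, depending only on $\eta$, $\kappa(x)$ and the constants of the problem, such that every control $u$ satisfies*
$$\mathbb P\Big(\int_0^T|u-\bar u^x|^2dt>\Lambda\,\big(J(x,u)-V(x)\big)\Big)\le\eta.$$

We write $\bar y^x:=y[x,\bar u^x]$.

**3.2. Lipschitz stability.** The following is our principal result.

**Theorem 3.2.** *Let $(P)$ and $(P')$ have the same $U$ and satisfy (H1)-(H3) with the same constants. For every unit ball $\mathcal B\subset\mathbb R^n$ and every $\xi\in\mathbb R^n$,*
$$\int_{\mathcal B}\Big(\|\bar u'^{\,x+\xi}-\bar u^x\|_1+\mathbb E\sup_t|\bar y'^{\,x+\xi}(t)-\bar y^x(t)|\Big)dx\le C\big(|\xi|+\operatorname{dist}(P,P')\big).\tag{3.1}$$
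*In particular, for each $t$, the map $x\mapsto\bar y^x(t)$ is a.s. locally of bounded variation, and so is $x\mapsto\bar u^x(t,\omega)$ for a.e. $(t,\omega)$.*

For example, comparing the volatilities $\varepsilon\sigma$ and $0$ shows that optimal controls converge at the rate $O(\varepsilon)$, in the norm of (3.1), in the small noise limit.

**3.3. Second order condition.** Suppose that $f,\ell,\varphi$ are $C^2$ in $(u,y)$ and that $U(t,\omega)$ is a polyhedron. Given a regular $x$, let $(\bar p,\bar q)$ be the costate of $(\bar u^x,\bar y^x)$. As in [2], a *strict critical direction* is a bounded process $v$ that annihilates a.e. the gradients of the constraints active at $\bar u^x(t)$. Its linearized state $z$ and the second variation are defined by
$$dz=(f_yz+f_uv)\,dt+\sum_i\sigma_y^iz\,dW_i,\qquad z(0)=0,$$
$$Q_x(v):=\mathbb E\Big(\varphi_{yy}(z(T),z(T))+\int_0^T\Big[D^2_{(u,y)}H\,(v,z)^2+\sum_i\bar q^i\cdot\sigma^i_{yy}(z,z)\Big]dt\Big),$$
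with derivatives taken along the optimal trajectory. The necessary condition of [2] reads $Q_x(v)\ge0$.

We say that the *active set is stable* at $x$ if, for a.e. $(t,\omega)$, the set of constraints active at $\hat u(t,y,p)$ is constant for $(y,p)$ near $(\bar y^x(t),\bar p(t))$. The neighborhood may depend on $(t,\omega)$. This holds in particular if the constraints are a.e. inactive.

**Theorem 3.3.** *Assume (H1)-(H3), $C^2$ data and polyhedral $U$. There is a function $K\ge1$, with $\int_{\mathcal B}K\le C$ for every unit ball, such that for a.e. $x$ at which the active set is stable,*
$$Q_x(v)\ge\|v\|_1^2/K(x)\quad\text{for every strict critical direction }v.$$

**3.4. Final state constraints.** Let now the initial state be a random variable, independent of $W$, with a bounded and compactly supported density. Controls may depend on it, and $J(u)$ denotes the total expected cost. Let the components of $\Phi$ satisfy the same hypotheses as $\varphi$, and consider
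$$\operatorname{Min}\ J(u)\quad\text{s.t.}\quad\mathcal G(u):=\mathbb E\Phi(y(T))\in K_\Phi:=\{0\}_{\mathbb R^{n_E}}\times\mathbb R_-^{n_I}.\tag{$P_c$}$$
For two such problems with the same $U$, $K_\Phi$ and initial state, we add $\|\Phi-\Phi'\|_\infty+\operatorname{Lip}(\Phi-\Phi')$ to the distance. In the next theorem, constants may depend on $(P_c)$.

**Theorem 3.4.** *Assume (H1)-(H3), and that $0$ is interior to the convex hull of $\{\mathcal G(u)-k: u\text{ a control},\ k\in K_\Phi\}$.*

(i) *Problem $(P_c)$ has a unique solution $(\bar u,\bar y)$. Every feasible trajectory $(u,y)$, and every $\psi$ satisfying the same hypotheses as $\varphi$, verify*
$$|\mathbb E\psi(y(T))-\mathbb E\psi(\bar y(T))|^2\le C\big(J(u)-J(\bar u)\big).$$

(ii) *Suppose also that the active constraints are linearly independent, in the following sense. There are bounded processes $v_j$ such that $u_\alpha:=\bar u+\sum_j\alpha_jv_j$ is a control for all small $\alpha$, and the active components of $\alpha\mapsto\mathcal G(u_\alpha)$ have an invertible derivative at $0$. Then every problem $(P_c')$ that satisfies (H1)-(H3) with the same constants, and is close enough to $(P_c)$, has a unique solution $\bar u'$, and*
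$$\|\bar u'-\bar u\|_1\le C\operatorname{dist}(P_c,P_c').$$

**3.5. Sharpness.**

**Example 3.5.** Take $n=m=d=1$, $T=2$, $U=[-4,4]$, $f=u\mathbf 1_{t>1}$, $\ell=u^2/2$ and $\varphi=2\cos y$. Let $\sigma=\sigma(t)$ be smooth, not identically zero, and zero for $t\ge1$. Then $y(1)$ is Gaussian with mean $x$. By Jensen's inequality, the optimal control vanishes on $[0,1]$ and is equal on $(1,2]$ to the minimizer $\alpha(y(1))$ of $\alpha^2/2+\varphi(y(1)+\alpha)$.

The function $\alpha$ jumps at $0$ from $-\alpha_0$ to $\alpha_0$, where $\alpha_0=2\sin\alpha_0>0$. Hence $\|\bar u^{x+\xi}-\bar u^x\|_\beta\ge c|\xi|^{1/\beta}$ for small $\xi$, locally uniformly in $x$. So (3.1) fails in $L^\beta$ for $\beta>1$.

Reversing the sign of the control on $\{|y(1)|<r\}$ costs $O(r^2)$ and moves it by at least $cr^{1/\beta}$ in $L^\beta$. So quadratic growth in $L^\beta$, $\beta>1$, fails for every $x$.

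Finally, take $\varphi=\cos y$ instead. Then $\alpha(y)\to0$ as $y\to0$. For $v=\mathbf 1_{t>1}\mathbf 1_{|y(1)|<r}$ we get $Q_x(v)=o(\|v\|_2^2)$ as $r\to0$. So $Q_x$ is coercive in $L^2$ for no $x$.

**Remark 3.6.** Strict convexity cannot replace (H2). For $f=u\in[-1,1]$, $\sigma=0$, $\ell=u^4/4$ and $\varphi=\varepsilon\sin y$, the optimal control is of order $\varepsilon^{1/3}$ whenever $\cos x\neq0$. We do not know whether the global growth in theorem 3.1 holds in $L^1$ for a.e. $x$, nor whether (H3) can be dropped from theorem 3.2.

## 4. Proof of theorem 3.1

Set $g(x,u):=J(x,u)-V(x)$. By lemma A.2,
$$J(x+\xi,u)+J(x-\xi,u)-2J(x,u)\le C|\xi|^2.\tag{4.1}$$
Thus the bounded function $V$ is semiconcave, and a.e. $x$ is regular by Alexandrov's theorem.

**4.1. Two consequences of near optimality.** The first lemma is the usual estimate for the method of successive approximations, cf. [11].

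**Lemma 4.1.** *If $u$ has state $y$ and costate $p$, then $\|u-\hat u(\cdot,y,p)\|_2^2\le Cg(x,u)$.*

*Proof.* Let $v$ be equal to $\hat u(\cdot,y,p)$ on an interval $I$, and to $u$ elsewhere. By lemma A.2 and (H2),
$$-g(x,u)\le J(x,v)-J(x,u)\le(C|I|-c)\,\mathbb E\int_I|u-\hat u|^2dt.$$
Sum over a partition of $[0,T]$ into intervals with $C|I|\le c/2$. □

The second is a stochastic form of the exchange argument in Mather's crossing lemma [20]. Let $u,u'$ be two controls, with states $y,y'$ starting from $x$ and costates $p,p'$. Set $\delta:=y-y'$ and $\pi:=p-p'$.

**Lemma 4.2.** *Let $\tilde y:=y[\tilde x,u]$. For a suitable constant $C_1$, the process*
$$Z:=\pi\cdot(\tilde y-y')-C_1\big(|\tilde y-y|^2+|\delta|^2\big)$$
*satisfies $a\,\mathbb P(\sup_tZ(t)\ge a)\le g(\tilde x,u)+g(x,u')$ for all $a>0$.*

*Proof.* Let $\tau$ be the first time at which $Z\ge a$, or $T$ if there is none, and let $E:=\{Z(\tau)\ge a\}\in\mathcal F_\tau$. Denote by $J_\tau(\chi,u)$ the conditional cost of using $u$ from the state $\chi$ at time $\tau$. Switching from one control to the other at time $\tau$, on the event $E$, is admissible. Hence, with states evaluated at $\tau$,
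$$\mathbb E\mathbf 1_E\big(J_\tau(\tilde y,u)-J_\tau(\tilde y,u')\big)\le g(\tilde x,u),\qquad
\mathbb E\mathbf 1_E\big(J_\tau(y',u')-J_\tau(y',u)\big)\le g(x,u').$$
Lemma A.2 gives
$$J_\tau(\tilde y,u)-J_\tau(y',u)\ge p\cdot(\tilde y-y')-C|\tilde y-y|^2-C|\delta|^2,$$
$$J_\tau(\tilde y,u')-J_\tau(y',u')\le p'\cdot(\tilde y-y')+C|\tilde y-y'|^2.$$
So the sum of the two expectations above is at least $\mathbb E\mathbf 1_EZ(\tau)\ge a\mathbb P(E)$. □

**4.2. Estimate at one scale.** From now on $x$ is regular, $\varepsilon>0$, and $g(x,u),g(x,u')\le\varepsilon^2$. We fix $\eta>0$. The constants $\theta,r_0,j_0$ and $\Lambda_i$ below may depend on $\eta$ and $\kappa(x)$, but not on $u,u',\varepsilon$.

**Lemma 4.3.** *There are $\theta,r_0\in(0,1)$ and $\Lambda_1$ such that, for each $r\in[\varepsilon,r_0]$, with probability at least $1-\eta$,*
$$\text{for all }t:\qquad|\delta(t)|\le\theta r\ \Longrightarrow\ |\pi(t)|\le\Lambda_1r.\tag{4.2}$$

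*Proof.* By (4.1),
$$g(x+re_i,u)+g(x-re_i,u)\le2\varepsilon^2+(C+\kappa(x))r^2.$$
Let $\Psi$ be the fundamental matrix of the state equation linearized along $(u,y)$. By lemma A.2, $y[x\pm re_i,u]=y\pm r\Psi e_i+R_i^\pm$ with $\mathbb E\sup|R_i^\pm|\le Cr^2$.

Apply lemma 4.2 to the $2n$ points $x\pm re_i$, and use Markov's inequality. We obtain $\Lambda_0\ge1$ such that, with probability at least $1-\eta$, for all $t$ and all these points,
$$|\Psi|,\ |\Psi^{-1}|\le\Lambda_0,\qquad|R_i^\pm|\le\Lambda_0r^2,\qquad Z\le\Lambda_0r^2.$$
Take $\theta:=1/(4\Lambda_0\sqrt n)$ and $r_0:=\theta/\Lambda_0$. On this event, if $|\delta(t)|\le\theta r$, then
$$\pi\cdot(\delta\pm r\Psi e_i+R_i^\pm)\le C\Lambda_0^2r^2,\qquad|\delta|+|R_i^\pm|\le2\theta r.$$
For some $i$ and some sign we have $\pm\pi\cdot\Psi e_i\ge4\theta|\pi|$. Therefore $2\theta r|\pi|\le C\Lambda_0^2r^2$. □

**4.3. Summation over scales.** We argue as in Osgood's uniqueness criterion. Set $b:=|u-\hat u(\cdot,y,p)|+|u'-\hat u(\cdot,y',p')|$. Lemmas 2.1 and 4.1 give
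$$|u-u'|\le C(|\delta|+|\pi|)+b,\qquad\|b\|_2\le C\varepsilon.\tag{4.3}$$
The process $\delta$ solves a linear SDE with bounded coefficients and drift forcing $f(t,u,y')-f(t,u',y')$. Let $\tilde\Psi$ be its fundamental matrix. Then $\zeta:=\tilde\Psi^{-1}\delta$ is absolutely continuous, with $\zeta(0)=0$ and $|\dot\zeta|\le L|\tilde\Psi^{-1}||u-u'|$. Choose $\Lambda_2$ such that, with probability at least $1-\eta$,
$$\sup_t|\tilde\Psi^{\pm1}|\le\Lambda_2,\qquad\int_0^Tb^2dt\le\Lambda_2^2\varepsilon^2.\tag{4.4}$$

Set $r_j:=2^j\varepsilon$. Let $j_0$ be an integer to be fixed below, and suppose first that $r_{j_0}\le r_0$. Call $j\in\{1,\dots,j_0\}$ *good* if (4.2) holds for $r=r_j$. The expected number of other indices is at most $\eta j_0$. So with probability at least $1-4\eta$, (4.4) holds, $j_0$ is good, and at least half of the indices are good. We work on this event.

Suppose that $|\zeta|$ reaches $\theta r_{j_0}/\Lambda_2$. Let $I_j$ be the interval between its first passages at $\theta r_{j-1}/\Lambda_2$ and $\theta r_j/\Lambda_2$. On $I_j$ we have $|\delta|\le\theta r_j$. If $j$ is good, integrating $|\dot\zeta|$ over $I_j$ and dividing by $r_j$ gives
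$$\frac{\theta}{2\Lambda_2}\le C\Lambda_2\big((1+\Lambda_1)|I_j|+\Lambda_22^{-j}\big).$$
Summing over the good indices,
$$\frac{j_0\theta}{4\Lambda_2}\le C\Lambda_2\big((1+\Lambda_1)T+\Lambda_2\big).$$
Fix $j_0$ so large that this is false. Then $\sup|\delta|\le\theta r_{j_0}$, and hence $\sup|\pi|\le\Lambda_1r_{j_0}$. By (4.3), for some $\Lambda$,
$$\mathbb P\Big(\int_0^T|u-u'|^2dt>\Lambda\varepsilon^2\Big)\le4\eta.\tag{4.5}$$
If $r_{j_0}>r_0$, then (4.5) holds after enlarging $\Lambda$, because controls are bounded.

By (4.5) and boundedness, every minimizing sequence is Cauchy for $\|\cdot\|_2$. Its limit is an optimal control, which is therefore unique. Taking $u'=\bar u^x$ and $\varepsilon^2=g(x,u)$ in (4.5) gives the growth estimate. □

The functions $J(\cdot,u)$ are uniformly Lipschitz, so $\varepsilon$-optimal controls can be chosen piecewise constant in $x$. Passing to the limit shows that $\bar u^x$ and $\bar y^x$ have versions that are jointly measurable in $(x,t,\omega)$.

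## 5. Estimates for a regularized problem

Let $(P),(P'),\xi$ be as in theorem 3.2, and fix a positive $\Delta\ge|\xi|+\operatorname{dist}(P,P')$. We join smooth approximations of the two problems by a segment of length $\Delta$, and bound the speed of the solution along it.

**5.1. Regularization.** For $k\ge1$, we apply the following three operations to both problems.

(a) Convolve $h$ in $(y,p)$, and $\varphi$ in $y$, with smooth probability kernels supported in the ball of radius $1/k$. Call the results $h_{(k)},\varphi_{(k)}$.

(b) Take a dyadic partition $(t_j)$ of $[0,T]$. On $(t_j,t_{j+1}]$, replace $h_{(k)}$ by the conditional expectation of its time average given $W(t_1),\dots,W(t_j)$. Replace $\varphi_{(k)}$ by its conditional expectation given all the $W(t_j)$.

(c) Mollify in the variables $W(t_j)$. Call the results $h_k,\varphi_k$.

By martingale convergence and equicontinuity, steps (b) and (c) can be chosen so that, for both problems,
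$$\mathbb E\int_0^T\|h_k-h_{(k)}\|_{C^2(B_k)}dt+\mathbb E\|\varphi_k-\varphi_{(k)}\|_{C^2(B_k)}\le1/k,\tag{5.1}$$
where $B_k$ is the ball of radius $k$ centered at $0$. Each operation is an average. Hence concavity in $p$ is preserved, as are the bounds $|h_p|\le L$ and $|h_y|\le L(2+|p|)$, and, for $|p|\le p_0$, the bounds of lemma 2.1 on $h_y,h_p$.

For $s\in[0,\Delta]$, form the convex combinations of $(h_k,\varphi_k,\sigma)$ and $(h'_k,\varphi'_k,\sigma')$ with weights $1-s/\Delta$ and $s/\Delta$. *In the rest of this section, $h,\varphi,\sigma$ denote these functions of $(y,s)$, and $D$ is the derivative in $(y,s)\in\mathbb R^{n+1}$.* By the choice of $\Delta$, for $|p|\le p_0$,
$$|D^2h|+|Dh_p|+|h_{pp}|+|D^2\varphi|+|D\sigma|+|D^2\sigma|\le C.\tag{5.2}$$
Here and below, $C$ does not depend on $k,s,\Delta$.

We solve backward, on the successive intervals of the partition, the equation
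$$\mathcal V_t+\frac12\sum_i\big(\mathcal V_{yy}(\sigma^i,\sigma^i)+2\sigma^i\cdot\mathcal V_{yw_i}+\mathcal V_{w_iw_i}\big)+\frac1{2k^2}\operatorname{tr}\mathcal V_{yy}+h(t,y,s,\mathcal V_y)=0,\tag{5.3}$$
with final value $\varphi$. The variable $w$ stands for $W(t)$, while $s$ and the past values $W(t_j)$ are parameters. At $t=t_j$ the pieces are matched by setting $W(t_j)=w$.

For fixed $k$, this is a semilinear equation, uniformly parabolic in $(y,w)$, with smooth data and a nonlinearity that is Lipschitz in the gradient. By the classical theory [18, Chs. IV-V], it has a solution that is smooth in the variables and parameters on each interval, with bounded derivatives. These bounds depend on $k$, and serve only to justify the calculations.

Enlarge the filtration by an independent Brownian motion $B$ in $\mathbb R^n$, and define $X=X^{x,s}$ by
$$dX=h_p(t,X,s,p)\,dt+\sum_i\sigma^idW_i+k^{-1}dB,\qquad X(0)=x,\qquad p:=\mathcal V_y(t,X,s).\tag{5.4}$$
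The solution is smooth in $(x,s)$, and $x\mapsto X(t)$ is a diffeomorphism of $\mathbb R^n$ [17, Ch. 4].

**5.2. A metric on linearized trajectories.** Differentiating (5.3) in $y$ shows that $p$ solves (2.1), with $h_y$ in place of $H_y$, with $q^i=\mathcal V_{yy}\sigma^i+\mathcal V_{yw_i}$, and with an additional $dB$ term. So (2.2) holds.

Along $X$, define the square matrices of size $n+1$
$$M:=D^2\mathcal V,\quad A:=\begin{pmatrix}Dh_p\\0\end{pmatrix},\quad\Sigma^i:=\begin{pmatrix}D\sigma^i\\0\end{pmatrix},\quad\Gamma:=\begin{pmatrix}-h_{pp}&0\\0&0\end{pmatrix}\ge0,$$
and $G:=D^2h+\sum_iq^i\cdot D^2\sigma^i$. Differentiating (5.3) twice gives the Riccati equation
$$dM=-\Big(A^\top M+MA+\sum_i\big(\Sigma^{i\top}M\Sigma^i+\Sigma^{i\top}M^i+M^i\Sigma^i\big)+G-M\Gamma M\Big)dt+\sum_iM^idW_i+(\dots)\,dB,$$
where $M^i:=(\sigma^i\cdot\partial_y+\partial_{w_i})D^2\mathcal V$. Let $d\Psi=A\Psi\,dt+\sum_i\Sigma^i\Psi\,dW_i$ with $\Psi(0)=I$. Then
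$$d(\Psi^\top M\Psi)=\Psi^\top(M\Gamma M-G)\Psi\,dt+\text{mart.}\tag{5.5}$$
Define the symmetric matrices $N(t)$ and $\Pi(t)$ by
$$(\Psi^\top N\Psi)(t):=\mathbb E_t\Big((\Psi^\top\Psi)(T)+\int_t^T\Psi^\top M\Gamma M\Psi\Big),\qquad\Pi:=M+N.\tag{5.6}$$

**Lemma 5.1.** *We have $N\ge cI$ and $|\Pi|\le C$.*

*Proof.* Set $\Psi_t(\cdot):=\Psi(\cdot)\Psi(t)^{-1}$. By (5.2), the conditional moments of $\sup_{[t,T]}|\Psi_t^{\pm1}|$ are bounded. For any vector $e$,
$$|e|^2\le\mathbb E_t|\Psi_t(T)^{-1}|^2\ \mathbb E_t|\Psi_t(T)e|^2\le CN(e,e).$$
In the sum of (5.5) and (5.6) the quadratic terms cancel, so
$$\Pi(t)=\mathbb E_t\Big(\Psi_t(T)^\top(I+D^2\varphi)\Psi_t(T)+\int_t^T\Psi_t^\top G\Psi_t\Big).$$
Since $|G|\le C(1+|q|)$, the bound on $\Pi$ follows from (2.2) and the Cauchy-Schwarz inequality. □

Let $N_{yy}$ be the upper left $n\times n$ block of $N$, and set
$$\gamma:=\operatorname{tr}(\Gamma N)\ge0,\qquad\rho(t):=\exp\int_0^t\gamma.$$
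For $Y\in\mathbb R^{n+1}$, let $(Y)_y$ denote its first $n$ components. We shall use the inequalities
$$\Gamma(NY,NY)\le\gamma\,N(Y,Y),\qquad|Y|^2+|(MY)_y|^2\le C(1+\operatorname{tr}N_{yy})\,N(Y,Y).\tag{5.7}$$
The first holds because the largest eigenvalue of $N^{1/2}\Gamma N^{1/2}$ is at most its trace. The second follows from lemma 5.1 and $N(e_i,Y)^2\le N(e_i,e_i)N(Y,Y)$. It is essential that the constant in the first is exactly $1$.

**5.3. Volume estimate.** Lemma A.3 provides a random variable $\Theta\ge1$, independent of the choice of $x,s,k$ and with finite moments of all orders, such that a.s.
$$\sup_t|X(t)-x|\le\Theta,\qquad\sup_t|\Psi(t)^{\pm1}|\le\Theta.$$
Set $K_t(x,s):=\mathbb E\big(\Theta^2\rho(t)(1+\operatorname{tr}N_{yy}(t))\big)$.

**Lemma 5.2.** *For all $t,s$ and every unit ball $\mathcal B$, we have $\int_{\mathcal B}K_t(x,s)\,dx\le C$.*

*Proof.* The derivative of $(X,s)$ with respect to $(x,s)$ solves
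$$dY=(A-\Gamma M)Y\,dt+\sum_i\Sigma^iY\,dW_i.\tag{5.8}$$
By Liouville's formula and lemma 5.1,
$$\det\partial_xX(t)=\det\Psi(t)\exp\int_0^t\big(\gamma-\operatorname{tr}(\Gamma\Pi)\big)\ge c\,\Theta^{-n-1}\rho(t).$$
The same lemma gives $1+\operatorname{tr}N_{yy}\le C-\operatorname{tr}\mathcal V_{yy}(t,X(t),s)$. Since the flow is continuous and onto, we have a.s. $C-\operatorname{tr}\mathcal V_{yy}\ge0$ and $|\mathcal V_y|\le p_0$ for all $y$.

Let $\mathcal B'$ be the ball concentric with $\mathcal B$ of radius $1+\Theta$. A change of variables and the divergence theorem give
$$\int_{\mathcal B}\rho\,(1+\operatorname{tr}N_{yy})\,dx\le C\Theta^{n+1}\int_{\mathcal B'}(C-\operatorname{tr}\mathcal V_{yy})\,dy\le C\Theta^{2n+1}.$$
Multiply by $\Theta^2$ and take expectations. □

The next lemma bounds all of $N(0)$, including its entry in the direction $s$, over which we do not integrate.

**Lemma 5.3.** *We have $|N(0)|\le CK_T(x,s)$.*

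*Proof.* For a unit vector $e$, set $Z:=\Psi e$ and $\mu:=N(Z,Z)$. By (5.6), $d\mu=-\Gamma(MZ,MZ)\,dt+\text{mart.}$ and $\mu(T)=|Z(T)|^2$. Since $MZ=\Pi Z-NZ$, lemma 5.1 and (5.7) give
$$\Gamma(MZ,MZ)\le\big(\sqrt{\gamma\mu}+C|Z|\big)^2\le(\gamma+C_2)\mu+C\gamma|Z|^2.$$
Apply Itô's formula to $e^{C_2t}\rho\mu$, and use $\dot\rho=\gamma\rho$ and $|Z|\le\Theta$. This yields
$$\mu(0)\le C\,\mathbb E\Big(\rho(T)|Z(T)|^2+\int_0^T\dot\rho\,|Z|^2dt\Big)\le C\,\mathbb E\big(\Theta^2\rho(T)\big).\qquad\square$$

**5.4. The key estimates.**

**Proposition 5.4.** *Let $(X^s,p^s)$ be the solution of (5.4) with parameter $s$ and initial state $x+s\xi/\Delta$. For every $t$ and every unit ball $\mathcal B$,*
$$\int_{\mathcal B}\mathbb E\big(|X^\Delta(t)-X^0(t)|+|p^\Delta(t)-p^0(t)|\big)dx\le C\Delta.$$

*Proof.* The process $Y:=(\partial_sX^s,1)$ solves (5.8), with $|Y(0)|^2\le2$, and $\partial_sp^s=(MY)_y$. The process $\Psi^{-1}Y$ is absolutely continuous, with derivative $-\Psi^{-1}\Gamma MY$. By (5.6), the drift of $N(Y,Y)$ is therefore
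$$-\Gamma(MY,MY)-2\Gamma(NY,MY)=\Gamma(NY,NY)-\Gamma(\Pi Y,\Pi Y)\le\gamma\,N(Y,Y).\tag{5.9}$$
So $N(Y,Y)/\rho$ is a supermartingale. By lemma 5.3, its expectation is at most $CK_T$. Now (5.7) and the Cauchy-Schwarz inequality give
$$\mathbb E\big(|\partial_sX^s|+|\partial_sp^s|\big)(t)\le C\Big(\mathbb E\,\rho\,(1+\operatorname{tr}N_{yy})\Big)^{1/2}\Big(\mathbb E\frac{N(Y,Y)}\rho\Big)^{1/2}\le C(K_t+K_T),$$
where $K_t,K_T$ are evaluated at $(x+s\xi/\Delta,s)$. Integrate over $x\in\mathcal B$ using lemma 5.2, and then over $s\in[0,\Delta]$. □

For the second variation, let $r$ be a process with values in $\mathbb R^n\times\{0\}$ such that $\int_0^T|r|^2dt$ has moments of all orders. Define
$$dz=(Az+\Gamma^{1/2}r)\,dt+\sum_i\Sigma^iz\,dW_i,\qquad z(0)=0,\tag{5.10}$$
$$\mathcal Q(r):=\mathbb E\Big(D^2\varphi(z(T),z(T))+\int_0^T\big(G(z,z)+|r|^2\big)dt\Big).\tag{5.11}$$

**Proposition 5.5.** *We have $\|r\|_1^2\le C\,\mathcal Q(r)\int_0^TK_t(x,s)\,dt$.*

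*Proof.* Set $b:=r+\Gamma^{1/2}Mz$. Itô's formula for $M(z,z)$, together with (5.5), gives $\mathcal Q(r)=\|b\|_2^2$.

The process $z$ solves (5.8) with the additional drift $\Gamma^{1/2}b$. By (5.7) and (5.9), the drift of $\mu:=N(z,z)/\rho$ is at most
$$2|\Gamma^{1/2}Nz||b|/\rho\le2\sqrt{\gamma\mu/\rho}\,|b|\le(\gamma/\rho)\mu+|b|^2.$$
Since $\int_0^T\gamma/\rho\,dt=1-1/\rho(T)\le1$, it follows that $\mathbb E\mu(t)\le3\mathcal Q(r)$. As in the previous proof, $\mathbb E|(Mz)_y(t)|\le C(K_t\mathcal Q(r))^{1/2}$. We conclude using $|r|\le|b|+C|(Mz)_y|$ and $K_t\ge1$. □

## 6. Proofs of theorems 3.2 to 3.4

**6.1. Removing the regularization.** From now on $h,\varphi,\sigma$ again denote the data of $(P)$. Let $\mathcal V_k,X_k,p_k,q_k$ be the objects of section 5 at $s=0$, and set $u_k:=\hat u(\cdot,X_k,p_k)$.

**Lemma 6.1.** *If $x$ is regular, then $\|u_k-\bar u^x\|_2\to0$ and $\mathbb E\sup_t|X_k-\bar y^x|^2\to0$.*

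*Proof.* Allowing controls to depend on $B$ does not change $V$, as is seen by conditioning on the whole path of $B$. So theorem 3.1 applies in the enlarged filtration, with the same optimal control.

By (5.1), replacing $h_k,(h_k)_p,\varphi_k$ by $h,h_p,\varphi$ produces bounded errors that tend to zero in measure, provided the state arguments are tight and $|p|\le p_0$. We use this twice.

First, let $u$ be any control, and let $y_k$ be its state when the noise $k^{-1}dB$ is added. By (5.3), the drift of $\mathcal V_k(t,y_k)$ is
$$(\mathcal V_k)_y\cdot f(t,u,y_k)-h_k\ge-\ell(t,u,y_k)-|h_k-h|.$$
Hence $\limsup_k\mathcal V_k(0,x)\le J(x,u)$, and so $\limsup_k\mathcal V_k(0,x)\le V(x)$.

Second, the drifts of $\mathcal V_k(t,X_k)$ and $X_k$ are $p_k\cdot(h_k)_p-h_k$ and $(h_k)_p$. Up to vanishing errors, they equal $-\ell(t,u_k,X_k)$ and $f(t,u_k,X_k)$. By lemma A.1, $\mathbb E\sup|X_k-y[x,u_k]|^2\to0$, and therefore $J(x,u_k)=\mathcal V_k(0,x)+o(1)$.

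Thus $(u_k)$ is a minimizing sequence, and theorem 3.1 concludes. □

**6.2. Proof of theorem 3.2.** Define $u'_k$ in the same way at $s=\Delta$, with initial state $x+\xi$ and the minimizer $\hat u'$. Lemma 2.1 and proposition 5.4 give
$$\int_{\mathcal B}\|u'_k-u_k\|_1\,dx\le C\Delta.$$
For a.e. $x$, the point $x$ is regular for $(P)$ and $x+\xi$ is regular for $(P')$. Lemma 6.1 and Fatou's lemma give the same bound for the optimal controls. The bound for the states follows from lemma A.1 with $\beta=1$. Letting $\Delta$ decrease to $|\xi|+\operatorname{dist}(P,P')$ proves (3.1).

On an open ball, the variation of a function in the direction $e_i$ is at most the lower limit of the $L^1$ norms of its difference quotients. So the last assertion follows from (3.1) with $P'=P$, and Fatou's lemma. □

**6.3. Proof of theorem 3.3.** Use section 5 with $P'=P$, $\xi=0$, $\Delta=1$, and discard the coordinate $s$. Set $K^0(x):=\liminf_k\int_0^TK_t(x,0)\,dt$. By lemma 5.2 and Fatou's lemma, $\int_{\mathcal B}K^0\le C$. Fix a regular $x$ with $K^0(x)<\infty$ at which the active set is stable.

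(i) *The reduced form.* By lemma 4.1, $\bar u^x=\hat u(\cdot,\bar y^x,\bar p)$. Let $E(t,\omega)$ be the kernel of the active constraints. Derivatives in $u$ are now taken along $E$. By (H2), $S:=H_{uu}\ge cI$ on $E$. By stability of the active set and the implicit function theorem, $h$ is $C^2$ near $(\bar y^x(t),\bar p(t))$ for a.e. $(t,\omega)$. At that point,
$$\Gamma:=-h_{pp}=f_uS^{-1}f_u^\top,\qquad A:=h_{py}=f_y-f_uS^{-1}H_{uy},\qquad h_{yy}=H_{yy}-H_{yu}S^{-1}H_{uy}.$$
Define $\mathcal Q$ by (5.10)-(5.11) with these coefficients, with $\Sigma^i=\sigma^i_y$ and $G=h_{yy}+\sum_i\bar q^i\cdot\sigma^i_{yy}$.

(ii) *Passage to the limit.* Up to a bounded vanishing error, $(h_k)_y(t,X_k,p_k)=H_y(t,u_k,X_k,p_k)$. Lemma 6.1 and the standard stability estimate for BSDEs give $(p_k,q_k)\to(\bar p,\bar q)$ in $L^2$.

By (5.1) and the local continuity of the second derivatives of $h$, the second derivatives of $h_k$ at $(X_k,p_k)$ converge boundedly in measure to those of $h$ at $(\bar y^x,\bar p)$. The same holds for $\varphi_k$ and $\sigma$. For fixed $r$, the solutions of (5.10) therefore converge in $L^4(\Omega;C[0,T])$, and the forms (5.11) converge. Proposition 5.5 gives
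$$\|r\|_1^2\le CK^0(x)\,\mathcal Q(r).\tag{6.1}$$

(iii) *Return to $Q_x$.* Let $v$ be a strict critical direction with linearized state $z$, and set $b:=S^{1/2}(v+S^{-1}H_{uy}z)$. By the polar decomposition, $f_uS^{-1/2}=\Gamma^{1/2}O$ with $|O|\le1$. Set $r:=Ob$. Then $z$ solves (5.10), and completing the square gives
$$Q_x(v)=\mathcal Q(r)+\mathbb E\int_0^T(|b|^2-|r|^2)\,dt,$$
where both terms are nonnegative. Since $|b|\le|r|+(|b|^2-|r|^2)^{1/2}$, (6.1) yields $\|b\|_1^2\le C(1+K^0(x))Q_x(v)$. Finally, $\mathbb E\sup|z|\le C\|r\|_1$ by lemma A.1, so $\|v\|_1\le C\|b\|_1$. Take $K:=C(1+K^0)$. □

**6.4. Proof of theorem 3.4.** Set $\mathcal L(u,\lambda):=J(u)+\lambda\cdot\mathcal G(u)$ and $\mathcal D(\lambda):=\inf_u\mathcal L(u,\lambda)$. Condition on the initial state and apply theorems 3.1 and 3.2 with the final cost $\varphi+\lambda\cdot\Phi$. We find that $\mathcal L(\cdot,\lambda)$ has a unique minimizer $u^\lambda$, and that $u^\lambda$ (in $L^1$) and $\mathcal G(u^\lambda)$ are locally Lipschitz in $\lambda$. Since $\mathcal G(u^\lambda)$ is a supergradient of the concave function $\mathcal D$, this function is differentiable, with locally Lipschitz gradient $\mathcal G(u^\lambda)$.

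(i) Let $K_\Phi^-:=\mathbb R^{n_E}\times\mathbb R_+^{n_I}$. By the interiority assumption, for each $\lambda\in K_\Phi^-$ some control satisfies $\lambda\cdot\mathcal G(u)\le-c|\lambda|$. Hence $\mathcal D(\lambda)\le C-c|\lambda|$, and $\mathcal D$ attains its maximum over $K_\Phi^-$ at some $\bar\lambda$.

Set $\bar u:=u^{\bar\lambda}$. The optimality condition at $\bar\lambda$ says that $\mathcal G(\bar u)\in K_\Phi$ and $\bar\lambda\cdot\mathcal G(\bar u)=0$. For feasible $u$,
$$J(u)\ge\mathcal L(u,\bar\lambda)\ge\mathcal L(\bar u,\bar\lambda)=J(\bar u),$$
and equality forces $u=\bar u$.

Now add $\varepsilon\psi$ to the final cost, with $|\varepsilon|\le1$. As for $\mathcal D$, the minimum of the Lagrangian has a Lipschitz derivative in $\varepsilon$, uniformly in $\psi$. So for feasible $u$,
$$J(u)+\varepsilon\,\mathbb E\psi(y(T))\ge J(\bar u)+\varepsilon\,\mathbb E\psi(\bar y(T))-C\varepsilon^2.$$
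We may take $C\ge L$, and optimizing over $\varepsilon$ gives the growth estimate.

(ii) We may delete the inactive constraints. Indeed, their multipliers vanish, and they remain satisfied by any control that obeys the estimate to be proved. So $\mathcal G(\bar u)=0$. After a linear change of the $v_j$, lemma A.2 gives $\mathcal G(u_\alpha)=\alpha+O(|\alpha|^2)$. It also gives $\mathcal L(u_\alpha,\bar\lambda)=\mathcal D(\bar\lambda)+O(|\alpha|^2)$, the linear term being zero since $\alpha=0$ is a minimizer. For $|\lambda-\bar\lambda|\le1$, taking $\alpha$ to be a small multiple of $\bar\lambda-\lambda$ gives
$$\mathcal D(\lambda)\le\mathcal L(u_\alpha,\lambda)\le\mathcal D(\bar\lambda)-c|\lambda-\bar\lambda|^2.$$

Let $\mathcal D'$ be the dual function of $(P_c')$ and $\Delta:=\operatorname{dist}(P_c,P_c')$. By theorem 3.2, $|\nabla\mathcal D'-\nabla\mathcal D|\le C\Delta$ for $|\lambda-\bar\lambda|\le1$. If $\lambda'$ maximizes $\mathcal D'$ over the intersection of this ball with $K_\Phi^-$, then
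$$0\le\mathcal D'(\lambda')-\mathcal D'(\bar\lambda)\le-c|\lambda'-\bar\lambda|^2+C\Delta|\lambda'-\bar\lambda|.$$
Thus $|\lambda'-\bar\lambda|\le C\Delta$. For small $\Delta$, the point $\lambda'$ is interior to the ball, and by concavity it maximizes $\mathcal D'$ over $K_\Phi^-$. As in (i), the minimizer $\bar u'$ of the corresponding Lagrangian is the unique solution of $(P_c')$. Theorem 3.2 gives $\|\bar u'-\bar u\|_1\le C(\Delta+|\lambda'-\bar\lambda|)\le C\Delta$. □

## Appendix A. SDE estimates

**A.1. Linear equations.** The following estimate is standard, see [21, Prop. 2.1] or [2, Lemma A.1]. Its conditional form follows by multiplying the data by indicators of events in $\mathcal F_\tau$.

**Lemma A.1.** *Let $\tau$ be a stopping time, and let $dz=(A^0z+b^0)dt+\sum_i(A^iz+b^i)dW_i$ on $[\tau,T]$, with bounded $A^i$. For $\beta\ge1$, there is a constant $C$, depending also on $\beta$ and the bounds on the $A^i$, such that*
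$$\mathbb E_\tau\sup_{[\tau,T]}|z|^\beta\le C\,\mathbb E_\tau\Big(|z(\tau)|^\beta+\Big(\int_\tau^T|b^0|dt\Big)^\beta+\sum_{i\ge1}\Big(\int_\tau^T|b^i|^2dt\Big)^{\beta/2}\Big).$$

**A.2. Expansion of the cost.** Let $(u,y)$ be a trajectory with costate $p$. Let $\tilde y$ be the state generated by a control $v$ from $\chi\in L^2(\mathcal F_\tau)$ at time $\tau$, and set
$$J_\tau(\chi,v):=\mathbb E_\tau\Big(\int_\tau^T\ell(t,v,\tilde y)\,dt+\varphi(\tilde y(T))\Big).$$
With derivatives taken along $(u,y)$, let
$$dz=\big(f_yz+f(t,v,y)-f(t,u,y)\big)dt+\sum_i\sigma_y^iz\,dW_i,\qquad z(\tau)=\chi-y(\tau).$$

**Lemma A.2.** *Set $\mathcal R:=|\chi-y(\tau)|^2+\mathbb E_\tau(\int_\tau^T|v-u|dt)^2$. Then $\mathbb E_\tau\sup|\tilde y-y-z|\le C\mathcal R$, and*
$$\Big|J_\tau(\chi,v)-J_\tau(y(\tau),u)-p(\tau)\cdot z(\tau)-\mathbb E_\tau\int_\tau^T\big(H(t,v,y,p)-H(t,u,y,p)\big)dt\Big|\le C\mathcal R.$$

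*Proof.* Set $\delta:=\tilde y-y$. Lemma A.1 gives $\mathbb E_\tau\sup|\delta|^2\le C\mathcal R$. The difference $\delta-z$ solves a linear equation with zero initial value, drift forcing $O(|\delta|^2+|\delta||v-u|)$ and diffusion forcing $O(|\delta|^2)$. Lemma A.1 with $\beta=1$ proves the first claim. Hence, up to $O(\mathcal R)$, the difference of the costs is
$$\mathbb E_\tau\Big(\varphi_y\cdot z(T)+\int_\tau^T\big(\ell_y\cdot z+\ell(t,v,y)-\ell(t,u,y)\big)dt\Big).$$
Itô's formula for $p\cdot z$ gives the second claim. □

**A.3. A bound that is uniform in the drift.**

**Lemma A.3.** *Given $C_0$, there is a random variable $\Theta\ge1$, a function of $(W,B)$ whose moments are bounded in terms of $C_0,T,n,d$, with the following property. Let*
$$dX=b\,dt+\sum_i\sigma^i(t,X)\,dW_i+\nu\,dB,\qquad d\Psi=A\Psi\,dt+\sum_i\Sigma^i(t,X)\Psi\,dW_i,\qquad\Psi(0)=I,$$
*where $|\nu|\le1$, the processes $b,A$ are bounded by $C_0$, and the deterministic functions $\sigma^i,\Sigma^i$ have $C^3$ norms at most $C_0$. Then a.s. $\sup_t|X(t)-X(0)|\le\Theta$ and $\sup_t|\Psi(t)^{\pm1}|\le\Theta$.*

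*Proof.* We use two facts from rough path theory [15, Chs. 10, 14 and 17].

- The solution of a Stratonovich equation with $C^3_b$ coefficients, driven by a continuous semimartingale, coincides a.s. with the solution of the rough equation driven by its canonical lift.
- If the homogeneous $5/2$-variation norm of this lift on an interval is at most $1$, the oscillation of the solution on that interval is at most a constant times this norm. The constant depends only on the dimensions and the $C^3$ norm of the coefficients.

Write the system for $(t,X,\Psi)$ in Stratonovich form, absorbing the bounded correction terms into $b$ and $A$. It is driven by $(t,\int b,\int A,W,B)$. On an interval $I$, the norm of the lift of this driver is at most $C\varpi(I)$, where $\varpi(I)$ is the length of $I$ plus the norm of the lift of $(W,B)$ on $I$.

The first fact applies after localization in $\Psi$. For each $t_0$, the path $(t,X,\Psi\Psi(t_0)^{-1})$ solves the same rough equation. Apply the second fact to it, with the coefficients cut off away from the identity matrix. We get $\alpha>0$, depending only on $C_0,n,d$, such that $\varpi([t_0,t])\le\alpha$ implies
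$$|X(t)-X(t_0)|\le1,\qquad|\Psi(t)\Psi(t_0)^{-1}-I|\le1/2.$$

Following [10], split the time axis at the successive instants when $\varpi$ reaches $\alpha$. Let $\mathcal N$ be the number of intervals needed to cover $[0,T]$. Then $\Theta:=2^{\mathcal N}$ gives the stated bounds. By the strong Markov property, the lengths of the intervals are independent copies of a positive random variable $\tau$. Hence
$$\mathbb P(\mathcal N>j)\le e^{\lambda T}\big(\mathbb Ee^{-\lambda\tau}\big)^j\quad\text{for all }\lambda>0.$$
Since $\mathbb Ee^{-\lambda\tau}\to0$ as $\lambda\to\infty$, all moments of $\Theta$ are finite. □

## References

[1] J. Backhoff and F. J. Silva. Some sensitivity results in stochastic optimal control: a Lagrange multiplier point of view. arXiv:1404.0586.

[2] J. F. Bonnans. Second order Pontryagin's principle for stochastic control problems. Preprint, INRIA-Saclay and CMAP, École Polytechnique.

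[3] J. F. Bonnans, X. Dupuis, and L. Pfeiffer. Second-order sufficient conditions for strong solutions to optimal control problems. *ESAIM Control Optim. Calc. Var.*, 20:704–724, 2014.

[4] J. F. Bonnans and A. Shapiro. *Perturbation analysis of optimization problems*. Springer, 2000.

[5] J. F. Bonnans and F. J. Silva. First and second order necessary conditions for stochastic optimal control problems. *Appl. Math. Optim.*, 65:403–439, 2012.

[6] P. Cannarsa, H. Frankowska, and T. Scarinci. Second-order sensitivity relations and regularity of the value function for Mayer's problem in optimal control. *SIAM J. Control Optim.*, 53, 2015.

[7] P. Cannarsa and C. Sinestrari. *Semiconcave functions, Hamilton-Jacobi equations, and optimal control*. Birkhäuser, 2004.

[8] P. Cardaliaguet, B. Seeger, and P. E. Souganidis. Mean field games with common noise and degenerate idiosyncratic noise. arXiv:2207.10209.

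[9] P. Cardaliaguet and P. E. Souganidis. On first order mean field game systems with a common noise. arXiv:2009.12134.

[10] T. Cass, C. Litterer, and T. Lyons. Integrability and tail estimates for Gaussian rough differential equations. *Ann. Probab.*, 41, 2013.

[11] F. L. Chernousko and A. A. Lyubushin. Method of successive approximations for solution of optimal control problems. *Optimal Control Appl. Methods*, 3, 1982.

[12] F. Delarue. On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case. *Stochastic Process. Appl.*, 99, 2002.

[13] A. L. Dontchev and W. W. Hager. Lipschitzian stability in nonlinear control and optimization. *SIAM J. Control Optim.*, 31, 1993.

[14] H. Frankowska, H. Zhang, and X. Zhang. First and second order necessary conditions for stochastic optimal controls. *J. Differential Equations*, 262, 2017.

[15] P. K. Friz and N. B. Victoir. *Multidimensional stochastic processes as rough paths*. Cambridge University Press, 2010.

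[16] S. N. Kružkov. First order quasilinear equations in several independent variables. *Math. USSR Sb.*, 10, 1970.

[17] H. Kunita. *Stochastic flows and stochastic differential equations*. Cambridge University Press, 1990.

[18] O. A. Ladyženskaja, V. A. Solonnikov, and N. N. Ural'ceva. *Linear and quasilinear equations of parabolic type*. American Mathematical Society, 1968.

[19] C.-T. Lin and E. Tadmor. $L^1$-stability and error estimates for approximate Hamilton-Jacobi solutions. *Numer. Math.*, 87, 2001.

[20] J. N. Mather. Action minimizing invariant measures for positive definite Lagrangian systems. *Math. Z.*, 207, 1991.

[21] L. Mou and J. Yong. A variational formula for stochastic controls and some applications. *Pure Appl. Math. Q.*, 3:539–567, 2007.

[22] S. Peng. A general stochastic maximum principle for optimal control problems. *SIAM J. Control Optim.*, 28:966–979, 1990.
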